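# The number of convex slice solves needed for stationarity over sparse symmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth minimization over the $s$-sparse points of a closed convex permutation-invariant set that is accessed through projections onto its $s$-coordinate slices. Let the gradient be $L$-Lipschitz, with norm at most $M$ on the initial feasible level set, and let the initial gap be at most $\Delta$. Put $\Lambda=L\Delta/\epsilon^2$ and $\mu=M/\epsilon$. The method of Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev certifies $\epsilon$-stationarity with $O(s\epsilon^{-2})$ slice solves. For $\Lambda\ge1$, we obtain the same certificate deterministically with $O(s+\Lambda\min\{s,\mu\})$ solves. This count is optimal, even for randomized methods that know the objective, provided that $\Lambda$ is large, $s\gtrsim\log^2\Lambda$, $\mu\gtrsim\sqrt\Lambda\log^6\Lambda$, and the certified stepsize is at least a fixed multiple of $1/L$. If also $\mu\gtrsim s$, then $\Omega(s\Lambda)$ solves are needed merely to find an approximately basic feasible point that is no worse than the starting point. On the same instances, a small geometric Mordukhovich residual costs only $O(\Lambda)$ solves.

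**Keywords:** Sparse optimization; symmetric sets; oracle complexity; basic feasibility; support-restricted projection.

## 1 Introduction

This paper concerns the cardinality-constrained problem
$$
\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap\{x\in\mathbb R^n:\|x\|_0\le s\},\qquad 1\le s<n, \tag{CCOP}
$$
where $g:=\nabla f$ is Lipschitz and $C$ is closed, convex and permutation-invariant. A *slice solve* is a Euclidean projection onto the points of $C$ supported in a given set of $s$ indices.

Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev [1, Corollary 4.8] reach an $\epsilon$-stationarity certificate with $O((s+1)\epsilon^{-2})$ slice solves. Their bound multiplies two worst cases: $\epsilon^{-2}$ projected-gradient steps, and $s+1$ slices per sparse projection. We ask whether a method that reuses information, projects approximately or randomizes can avoid this product.

**Related work.** Basic feasibility and projection stationarity were developed by Beck and Eldar [2] and Beck and Hallak [3]. The reduction to $s+1$ slices is from [3]. One slice suffices for nonnegative or sign-symmetric sets [3, 4]. Approximate sparse projections have been used for other sparsity models [5].

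For unconstrained problems, $\Omega(\epsilon^{-2})$ objective queries are necessary [6]. Recent recursive constructions establish this exponent in fixed dimension [7, 8]. The closest lower bound to ours is that of Hamaguchi, Marumo and Takeda [9]. They show that deterministic methods need $\Omega(\epsilon^{-2})$ projections onto an unknown convex set, even for a known quadratic objective. These results involve neither sparsity nor symmetry, and they do not bound the cost of each of the $\epsilon^{-2}$ steps.

Several of our tools have precedents. As in [9], we place a hard function in the boundary of a convex set and use a concave objective to cancel the added curvature. Hiding successive random directions follows [6, 10], and recursive nesting appears in [7, 8]. Delaying each step by a rare event follows the probabilistic zero-chains of [11]. The partial-sum constraints we use are those of weak majorization [12].

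**Obstacle and construction.** Finding the best of $s+1$ slices can be hard once. Making it hard at every step is more delicate, because all slices are copies of one convex set, which the method may probe from any input. We build a set whose descent route has about $\epsilon^{-2}$ gates. Each gate opens only when the number of positive coordinates is close to a secret value, and a slice solve tests only one such number.

Distinguishing nearby numbers requires a large gradient. Our upper bound shows that this is unavoidable: $O(\|g\|/\epsilon)$ slices suffice for a descent step, whatever the value of $s$.

**Contributions.** Let $\Lambda$ and $\mu$ be as in the abstract. Theorem 3.3 obtains the certificate of [1] with
$$s+1+O\big((1+\Lambda)\min\{s,\mu\}\big)$$
slice solves. Theorem 4.8 proves a matching randomized lower bound when $\Lambda$ is large, $s\gtrsim\log^2\Lambda$, $\mu\gtrsim\sqrt\Lambda\log^6\Lambda$, and the stepsize is at least a fixed multiple of $1/L$. When also $\mu\gtrsim s$, it covers approximate basic feasibility within the initial level set.

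Corollary 4.9 draws two conclusions for large $\Lambda$ and $s\gtrsim\log^2\Lambda$. Without a gradient bound, the product in [1] is optimal. For fixed $L,\Delta,M$, the optimal count is $s+\min\{s\epsilon^{-2},\epsilon^{-3}\}$, up to powers of $\log(1/\epsilon)$.

Section 2 fixes the model, Section 3 gives the method, and Section 4 proves the lower bounds.

## 2 Preliminaries and stationarity

### 2.1 Notation and slice solves

Write $[n]:=\{1,\dots,n\}$ and $t_\pm:=\max\{\pm t,0\}$. Unmarked norms are Euclidean, and index intervals $(k,l]$ consist of integers. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere, and $S_I:=\{x:x=x_I\}$. A *super-support* of $x$ is a set $\mathcal L$ with $|\mathcal L|=s$ and $x\in S_{\mathcal L}$. The decreasing rearrangement $x\mapsto x^\downarrow$ is nonexpansive.

The class $\mathcal F(s,L,\Delta,M)$ consists of the instances of (CCOP), in any dimension $n>s$ and with a starting point $w^0\in\Omega$, such that $g$ is $L$-Lipschitz on $\mathbb R^n$ and
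$$
f(w^0)-\inf_\Omega f\le\Delta,\qquad \|g\|\le M\ \text{ on }\ \mathcal K:=\{w\in\Omega:f(w)\le f(w^0)\}.
$$
Throughout, $\Lambda:=L\Delta/\epsilon^2$ and $\mu:=M/\epsilon$.

A method knows $w^0$ and the parameters, and has free access to $f$. It learns about $C$ only through slice solves
$$(\mathcal L,v)\mapsto P_{C\cap S_{\mathcal L}}(v),\qquad |\mathcal L|=s,\quad v\in\mathbb R^n,$$
with adaptively chosen inputs. A randomized method has *budget* $N$ for a target if it uses at most $N$ solves and succeeds with probability at least $1/2$ on every instance of the class.

### 2.2 Three targets

**Definition 2.1 (Stationarity targets).** Fix $\kappa\in(0,1/2]$.

**(R)** *Reference certificate.* Return $w\in\Omega$, $\alpha\ge\kappa/L$ and $p\in P_\Omega(w-\alpha g(w))$ such that $E:=(w-p)/\alpha+g(p)-g(w)$ has norm at most $\epsilon$.

**(P)** *Approximate projection stationarity.* Return $p\in\Omega$ such that
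$$g(p)^\top(x-p)+\frac{L}{2\kappa}\|x-p\|^2\ge-\epsilon\|x-p\|\qquad(x\in\Omega).$$

**(B)** *Approximate basic feasibility in the level set.* Return $p\in\mathcal K$ such that, for every super-support $\mathcal L$ of $p$,
$$g(p)^\top(x-p)\ge-\epsilon\|x-p\|\qquad(x\in C\cap S_{\mathcal L}).$$

The projection in (R) gives $(E-g(p))^\top(x-p)\le\|x-p\|^2/(2\alpha)$ on $\Omega$, so (R) implies (P). Letting $x\to p$ along a segment shows that (P) implies the inequality in (B). The method of [1] attains all three targets, with $\kappa$ determined by its lower stepsize bound [1, Lemma 4.3 and Proposition 4.4].

## 3 Projected gradient on a grid of supports

### 3.1 Rounding a support

Fix $v\in\mathbb R^n$ and an ordering that sorts it decreasingly. For $0\le k\le s$, let $\mathcal T_k$ consist of the first $k$ and the last $s-k$ indices in this ordering. Put
$$y^{[k]}:=P_{C\cap S_{\mathcal T_k}}(v),\qquad \delta_j:=v^\downarrow_j-v^\downarrow_{j+n-s}\ge0\quad(j\in[s]).$$
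For $y\in\Omega$, obtain $\hat y\in\mathbb R^s$ by deleting $n-s$ zeros from $y^\downarrow$. Call $k$ a *split* of $y$ if $\hat y_j\ge0$ for $j\le k$ and $\hat y_j\le0$ for $j>k$.

**Lemma 3.1 (Cost of a wrong split).** *Let $y,w\in\Omega$, let $k$ be a split of $y$, and let $0\le l\le s$. With $I:=(\min\{k,l\},\max\{k,l\}]$,*
$$\|y^{[l]}-v\|^2\le\|y-v\|^2+2\sum_{j\in I}\delta_j|\hat y_j|. \tag{1}$$
*Moreover, $\|\hat y-\hat w\|\le2\|y-w\|$, and $\|\delta_W\|\le\|\hat w_W\|+2\|v-w\|$ for every $W\subseteq[s]$.*

*Proof.* Place $\hat y$ in order on $\mathcal T_k$. The result is a permutation of $y$ ordered like $v$, so it is at least as close to $v$ as $y$ is. Placing $\hat y$ on $\mathcal T_l$ instead gives a point of $C\cap S_{\mathcal T_l}$ with the same norm. Its inner product with $v$ is smaller by $\sum_I\delta_j|\hat y_j|$. This proves (1).

The other claims follow from nonexpansiveness of sorting and the relations
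$$\hat y_j=(y^\downarrow_j)_+-(y^\downarrow_{j+n-s})_-,\qquad w^\downarrow_j-w^\downarrow_{j+n-s}\le|\hat w_j|.\qquad\square$$

The case $l=k$ is the reduction of [3]: the best of the $s+1$ points $y^{[k]}$ belongs to $P_\Omega(v)$. To use fewer slices, we confine the split to a window and round it toward the middle of that window.

**Lemma 3.2 (A grid whose size does not depend on $s$).** *Let $w\in\Omega$ and $0<r\le R:=\|v-w\|$. From $v,w,r$ one can compute a set $\mathcal G_r\subseteq\{0,\dots,s\}$ of size $O(R/r)$ with the following property. For every $y\in\Omega$ with $\|y-w\|\le2r$, some $l\in\mathcal G_r$ satisfies*
$$\|y^{[l]}-v\|^2\le\|y-v\|^2+r^2/2.$$

*Proof.* Let $k_0$ be a split of $w$. Choose $k_-\le k_0$ smallest and $k_+\ge k_0$ largest such that $\hat w$ has norm at most $4r$ on each of $(k_-,k_0]$ and $(k_0,k_+]$. Put
$$W:=(k_-,k_+],\qquad k_c:=k_-+\lfloor|W|/2\rfloor,\qquad m:=\lceil500R/r\rceil.$$
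Divide the range of the nondecreasing function $k\mapsto\sum_{k_-<j\le k}\delta_j$ into $m$ equal parts. This partitions $\{k_-,\dots,k_+\}$ into at most $m$ runs of consecutive integers. On each run the function varies by at most $\|\delta_W\|_1/m$. Let $\mathcal G_r$ consist of $k_c$ and both endpoints of every run.

Let $k$ be a split of $y$. Between $k$ and $k_0$ we have $\hat y_j\hat w_j\le0$, and $\|\hat y-\hat w\|\le4r$. Hence $k_-\le k\le k_+$. Also
$$\|\hat w_W\|\le6r,\qquad\|\hat y_W\|\le10r,\qquad\|\delta_W\|\le8R.$$

Starting at $k$, move toward $k_c$ and stop at the first $l\in\mathcal G_r$. Then $k$ and $l$ lie in the same run. If $l=k$, then (1) finishes the proof. Otherwise let $j\in I$.

- If $k<l$, then $|\hat y_i|\ge|\hat y_j|$ for $j\le i\le k_+$.
- If $l<k$, the same holds for $k_-<i\le j$.

Each range contains at least $|W|/2$ indices, so $|\hat y_j|\le10r\sqrt{2/|W|}$. Therefore
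$$\sum_{j\in I}\delta_j|\hat y_j|\le10r\sqrt{\frac2{|W|}}\cdot\frac{8R\sqrt{|W|}}{m}\le\frac{r^2}4,$$
and (1) gives the claim. $\square$

### 3.2 The method and its cost

**Algorithm 1.**

- **S0.** Set $w:=w^0$ and $r_0:=\epsilon/(3L)$.
- **S1.** Put $v:=w-g(w)/L$ and $R:=\|v-w\|$. Compute $y^{[l]}$ for each $l$ in the union of the grids $\mathcal G_r$ with $r\in\{r_0,2r_0,4r_0,\dots\}$ and $r\le R$.
- **S2.** If a computed point satisfies $\|y^{[l]}-v\|^2\le R^2-r_0^2/2$, replace $w$ by it and go to S1.
- **S3.** Otherwise compute $p\in P_\Omega(w-g(w)/(2L))$ with $s+1$ solves. Return $w$, $p$ and $\alpha=1/(2L)$.

**Theorem 3.3 (Upper bound).** *On $\mathcal F(s,L,\Delta,M)$, Algorithm 1 attains (R), (P) and (B). It uses at most $36\Lambda+1$ gradients and $s+1+O((1+\Lambda)\min\{s,\mu\})$ slice solves.*

*Proof.* The descent lemma gives $f(y)\le f(w)+\frac L2(\|y-v\|^2-R^2)$. Each update therefore lowers $f$ by at least $\epsilon^2/(36L)$. The iterates stay in $\mathcal K$, and there are at most $36\Lambda$ updates. The grid sizes in S1 are bounded by a geometric series with sum $O(R/r_0)=O(\mu)$, and their union has at most $s+1$ elements. This proves the counts.

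At S3, comparing $p$ with $w$ gives $\|p-w\|^2+g(w)^\top(p-w)/L\le0$. Consequently
$$f(p)\le f(w),\qquad\|p-w\|\le R,\qquad\|p-v\|^2\le R^2-\|p-w\|^2.$$
Suppose $\|p-w\|\ge r_0$. Then some radius used in S1 satisfies $r\le\|p-w\|<2r$. Lemma 3.2 supplies a computed point with $\|y^{[l]}-v\|^2\le R^2-r^2/2$, which S2 would have accepted. Hence $\|p-w\|<r_0$ and $\|E\|\le3L\|p-w\|<\epsilon$. $\square$

## 4 Lower-bound analysis

We first construct a function with many gates in few variables. We then encode it in a symmetric convex set, locate the stationary points, and bound what a slice solve reveals. Constants in $O(\cdot)$ are absolute in Sections 4.1–4.3.

### 4.1 A tree of gates

Take a complete binary tree with $T=2^J$ leaves, numbered $0,\dots,T-1$ from left to right. For $t\in[T-1]$, let *node $t$* be the lowest common ancestor of leaves $t-1$ and $t$, and let $j(t)\in[J]$ be its height.

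Each node carries a secret unit vector $\xi_t\in\{\pm b^{-1/2}\}^b$. With $r_j:=2^{j/2}$, define
$$
Z:=\{z=(u_1,\dots,u_J)\in(\mathbb R^b)^J:\|u_j\|\le2(r_j+2)\},\qquad
\rho_t(z):=2\xi_t^\top u_{j(t)}-\|u_{j(t)}\|.
$$
Then $\|z\|\le7\sqrt T$ on $Z$. Each $\rho_t$ is concave, positively homogeneous and $3$-Lipschitz.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$
\theta_j(\rho):=\phi\Big(\frac{\rho-2}{r_j}\Big),\qquad
\chi_j(\rho):=8\int_{-\infty}^\rho\phi(\sigma-1)\,\phi(r_j+4-\sigma)\,d\sigma,
$$
$$
\beta(\rho):=4+8\int_{-\infty}^\rho\phi(4-|\sigma|)\,d\sigma.
$$
These functions are smooth and nondecreasing. Both $\theta_j$ and $\chi_j$ vanish for $\rho\le1$. Moreover $\chi_j'=8$ on $[2,r_j+3]$, $\beta'=8$ on $[-3,3]$, and $4\le\beta\le B:=68$. Let $V_0:=B$ and $V_j:=2V_{j-1}+8(r_j+3)$, so that $V_j=O(2^j)$.

Given $\lambda\in[0,1]$ and gate weights $\tau\in[0,1]^{T-1}$, we assign rewards recursively. Leaf $t-1$ has reward $\lambda\tau_t\beta(\rho_t)$ for $t\in[T-1]$, and the last leaf has reward $0$. If node $t$ has height $j$, and its left and right children have rewards $R_t^-$ and $R_t^+$, its reward is
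$$
R_t:=(1-\theta_j(\rho_t))R_t^-+\theta_j(\rho_t)(V_{j-1}+R_t^+)+\chi_j(\rho_t). \tag{2}
$$
By induction, rewards at height $j$ lie in $[0,V_j]$. In particular $V_{j-1}+R_t^+\ge R_t^-$.

Regard the $\rho_t$ temporarily as independent variables. The variable $\rho_t$ occurs only in (2) and at leaf $t-1$, which lies in the left subtree of node $t$. Hence $R_t-\chi_j(\rho_t)$ and the root reward $R_{\rm root}$ are nondecreasing in $\rho_t$. Finally, define on $Z\times[0,1]$
$$\Phi^\tau(z,\lambda):=\sum_{j=1}^J\|u_j\|+\lambda+\lambda^2-R_{\rm root}.$$

**Lemma 4.1 (Size and curvature).**

*(a) We have $\Phi^\tau(0,0)=0$ and $-V_J\le\Phi^\tau\le O(T)$. The function $\Phi^\tau$ is nonincreasing in each $\tau_t$, and $|\Phi^\tau-\Phi^{\tau'}|\le B\lambda\|\tau-\tau'\|_\infty$.*

*(b) The function $\Phi^\tau$ is $O(\sqrt T)$-Lipschitz, and $\Phi^\tau+K\|z\|^2$ is convex for an absolute constant $K\ge1$.*

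*Proof.* The root reward is a function of $z$ plus a convex combination of the leaf rewards, with weights that depend only on $z$. Together with the range of the rewards, this gives (a).

For (b), take two points $(z,\lambda)$ and $(z',\lambda')$. Put $d_j:=\|u_j'-u_j\|$, $d:=\|z'-z\|$ and $\ell:=|\lambda'-\lambda|$. Move the independent variables $(\rho,\lambda)$ linearly, in unit time, between their values at these points. Then $|\dot\rho_t|\le3d_{j(t)}$.

Let $G_j$ and $G_j'$ be the largest absolute first and second time derivatives of a reward at height $j$. At the leaves, $G_0=O(d+\ell)$ and $G_0'=O(d(d+\ell))$. We have $\theta_j'=O(r_j^{-1})$, $\theta_j''=O(r_j^{-2})$, $\chi_j',\chi_j''=O(1)$ and $V_{j-1}=O(r_j^2)$. Differentiating (2) therefore gives
$$G_j\le G_{j-1}+O(r_jd_j),\qquad G_j'\le G_{j-1}'+O(d_jG_{j-1}/r_j+d_j^2).$$
Summing these recurrences and using Cauchy–Schwarz yields
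$$G_J=O(\sqrt T\,d+\ell),\qquad G_J'=O\Big(d(d+\ell)+\sum_{i\le j}2^{(i-j)/2}d_id_j\Big)=O(d(d+\ell)).$$
The first estimate gives the Lipschitz bound.

At the midpoint of the two points, each concave $\rho_t$ is at least the average of its endpoint values. By monotonicity, $R_{\rm root}$ at the midpoint is at least its endpoint average minus $G_J'/8$. The midpoint convexity gap of $K\|z\|^2+\lambda^2$ is $(Kd^2+\ell^2)/4$, which is at least $G_J'/8$ for a large absolute $K$. Since $\sum_j\|u_j\|$ is convex, continuity completes the proof. $\square$

The next lemma shows that descent before the last node can be blocked only at a gate.

**Lemma 4.2 (Descent or gate).** *Let $z\in Z$ satisfy $\rho_{T-1}(z)\le0$. There is a unit vector $e$ with $z+e\in Z$ for which one of the following holds.*

*(D1) For all $\tau$ and $\lambda$,*
$$\Phi^\tau(z+\sigma e,\lambda)\le\Phi^\tau(z,\lambda)-\sigma\qquad(0\le\sigma\le1). \tag{3}$$

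*(D2) There are a node $t$ and a number $\beta_*\ge4$ such that, for all $\tau$ and $\lambda$,*
$$\Phi^\tau(z,\lambda)=\Phi^0(z,0)+\lambda+\lambda^2-\beta_*\tau_t\lambda, \tag{4}$$
*and (3) holds whenever $\tau_t=\lambda=1$.*

*Proof.* Walk down from the root. At a node $t$ of height $j$, go left if $\rho_t\le2$, go right if $\rho_t\ge r_j+2$, and stop otherwise. The walk cannot reach the last leaf, since $\rho_{T-1}\le0$. It therefore stops at a node $t$, or reaches a leaf $t-1$ after going left at node $t$.

We change only the block $u_j$, where $j=j(t)$. The proper ancestors of $t$ keep their values of $\theta\in\{0,1\}$ and $\chi$. Thus $R_{\rm root}$ equals $R_t$ plus a constant, and $R_t$ depends on $u_j$ only through $\rho_t$.

If $\rho_t<-3$, then $\|u_j\|>1$. Moving $u_j$ a distance $\sigma$ toward zero lowers its norm by $\sigma$ and raises $\rho_t$. This gives (D1).

Otherwise move toward $u^*:=2(r_j+2)\xi_t$. There $\rho_t$ exceeds its present value by at least $r_j+2>3$, so $1\le\|u^*-u_j\|\le4(r_j+2)$. By concavity, a step of length $\sigma$ raises $\rho_t$ by at least $\sigma/4$. It raises $\|u_j\|$ by at most $\sigma$. If the walk stopped at node $t$, then $\chi_j(\rho_t)$ gains at least $2\sigma$, and (D1) follows.

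In the remaining case the walk reached leaf $t-1$, and $-3\le\rho_t\le2$. That leaf has weight one, which gives (4) with $\beta_*=\beta(\rho_t(z))$. Along the move, $R_t\ge R_t^-+\chi_j(\rho_t)$, with equality initially. If $\tau_t=\lambda=1$, then $R_t^-$ gains at least $2\sigma$. This proves (D2). $\square$

### 4.2 The symmetric convex set

Put $n:=2s$, $D:=Jb+1$ and $H:=[D]$. We use parameters $\Gamma$ and $\eta\in(0,1]$, and assume
$$s\ge2D,\qquad\Gamma\ge A_0D^3\sqrt T, \tag{5}$$
where $A_0\ge1$ is a sufficiently large constant depending only on $\kappa$. The value of $\eta$ is fixed in Section 4.3.

**Keys.** Each node receives a second secret, its *key* $k_t\in\{D,\dots,s\}$. For $0\le k\le s$, set
$$m:=Bs/\Gamma,\qquad\tau^k_t:=(1-|k-k_t|/m)_+,\qquad\Phi_k:=\Phi^{\tau^k}.$$
Let $\Sigma_j(y)$ be the sum of the $j$ largest entries of $y_+$, and put
$$Q_k(y):=\big(\Sigma_k(y)+\Sigma_{s-k}(-y)\big)/s.$$
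These functions are convex and permutation-invariant. They do not increase when coordinates shrink toward zero. If $\|y\|_\infty\le\lambda$, and $y$ has at most $k$ positive and at most $s-k$ negative entries, then
$$Q_{l}(y)\le\lambda(1-|k-l|/s)\qquad(0\le l\le s). \tag{6}$$

On $\mathcal Y:=\{(z,\lambda,y):z\in Z,\ y\in\mathbb R^n,\ \|y\|_\infty\le\lambda\le1\}$, define
$$
F:=\max\Big\{\Phi^0(z,\lambda)-B\lambda,\ \max_{0\le l\le s}\big[\Phi_l(z,\lambda)-\Gamma(\lambda-Q_l(y))\big]\Big\}, \tag{7}
$$
$$\Psi:=F+K\|z\|^2+2\Gamma(1-D/s)\lambda.$$
Here $\Phi^0$ has all gate weights equal to zero. By Lemma 4.1, $\Psi$ is convex and $|\Psi|=O(T+\Gamma)$.

**Embedding.** Let $\varsigma\in\mathbb R^n$ equal $+1$ on $[s]$ and $-1$ elsewhere. Set
$$a:=\frac\eta{\sqrt s},\qquad\omega:=\frac{2\Gamma}{as}\,\varsigma+\omega',\qquad\omega_i':=\gamma(D+1-i)_+,$$
where $\gamma$ is chosen so that $\|\omega'\|=\Gamma/\eta$. By (5), $\gamma\ge A_0D^{3/2}\sqrt T$.

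Let the columns of $U\in\mathbb R^{n\times Jb}$ be an orthonormal basis of $\{x\in S_H:\omega^\top x=0\}$, and put
$$X(z,\lambda,y):=\bar x+Uz-a\lambda\mathbf 1_H-\Psi(z,\lambda,y)\frac{\omega_H}{\|\omega_H\|^2}.$$
Since $\|\omega_H\|\ge\Gamma/\eta\ge\sqrt T$, we have $\|X-\bar x\|\le c_0\sqrt T$ for an absolute $c_0\ge1$. Choose $\bar x_i:=2c_0\sqrt T(D+1-i)_+$. Then $X\in S_H$ and
$$X_1\ge\dots\ge X_D\ge\sqrt T,\qquad X_1=O(D\sqrt T). \tag{8}$$

The hard instance is
$$
C:=\Big\{h+ay:\ (z,\lambda,y)\in\mathcal Y,\ h\in\mathbb R^n_+,\ \Sigma_j(h)\le\sum_{i\le j}X_i(z,\lambda,y)\ \ (j\in[n])\Big\}, \tag{9}
$$
$$f(x):=-\omega^\top(x-\bar x)-q\big(U^\top(x-\bar x)\big),\qquad w^0:=\bar x,$$
where $q(z):=K(\|z\|^2-\operatorname{dist}(z,Z)^2)$.

Neither $f$ nor $w^0$ depends on the secrets. Since $\nabla q=2KP_Z$, the function $q$ is convex and $14K\sqrt T$-Lipschitz. Thus $f$ is concave, $g$ is $2K$-Lipschitz, and $\|g\|\le5\Gamma/\eta$ everywhere for large $A_0$.

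A tuple $(h,z,\lambda,y)$ as in (9) is a *lift* of $h+ay$. It is *conformal* if $h_iy_i\ge0$ for all $i$. In that case the supports of $h$ and $y$ lie in the support of $h+ay$.

**Lemma 4.3 (Geometry of $C$).** *The set $C$ is compact, convex and permutation-invariant, and $0\in\operatorname{int}C$. If $x\in C$ and each $\tilde x_i$ lies between $0$ and $x_i$, then $\tilde x$ belongs to $C$ and has a conformal lift.*

*Proof.* Since $\Psi$ is convex and $\omega_H\ge0$, every $X_i$ is concave. The lifts therefore form a compact convex set, and $C$ is its linear image. Permuting $h$ and $y$ preserves the constraints. Taking $h=0$ and $\lambda=1$ shows that $[-a,a]^n\subseteq C$.

Given a lift of $x$, put $\tilde h:=\min\{h,\tilde x_+\}$ and $\tilde y:=(\tilde x-\tilde h)/a$. Then $0\le\tilde h\le h$ and $\tilde h_i\tilde y_i\ge0$. Each $\tilde y_i$ lies between $0$ and $y_i$, as one checks in the three cases $\tilde x_i<0$, $0\le\tilde x_i\le h_i$ and $\tilde x_i>h_i$. Replacing $y$ by $\tilde y$ cannot decrease any $X_i$. Hence $(\tilde h,z,\lambda,\tilde y)$ is the required lift. $\square$

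For $|\mathcal L|=s$, write $k(\mathcal L):=|\mathcal L\cap[s]|$. If $H\subseteq\mathcal L$, define the *model point*
$$x(z,\lambda,\mathcal L):=X(z,\lambda,\lambda\varsigma_{\mathcal L})+a\lambda\varsigma_{\mathcal L}.$$
By (8), it belongs to $C\cap S_{\mathcal L}$. Every value $k(\mathcal L)\in\{D,\dots,s\}$ occurs among these supports.

**Lemma 4.4 (Values and distances).** *Model points satisfy $f(x(z,\lambda,\mathcal L))=\Phi_{k(\mathcal L)}(z,\lambda)$.*

*Let $p\in\Omega$ have a super-support $\mathcal L$ and a conformal lift $(h,z,\lambda,y)$, and put $\zeta:=\|h-X(z,\lambda,y)\|$. Then $\zeta=O(D^{3/2}\sqrt T)$ and*
$$f(p)\ge\Phi_{k(\mathcal L)}(z,\lambda)+\frac\gamma4\zeta+\frac\Gamma s\|y-\lambda\varsigma_{\mathcal L}\|_1. \tag{10}$$
*Moreover, for an absolute $c_1\ge1$, every model point $x^*=x(z^*,\lambda^*,\mathcal L^*)$ satisfies*
$$\|x^*-p\|\le\zeta+c_1d^*,\qquad d^*:=\|z^*-z\|+\eta|\lambda^*-\lambda|+a\|\lambda^*\varsigma_{\mathcal L^*}-y\|. \tag{11}$$

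*Proof.* Put $v:=a(\lambda\mathbf 1_H-y_H)\ge0$. Substituting $p=h+ay$ into $f$ gives
$$
f(p)=F+2\Gamma\Big(\lambda-\frac{\varsigma^\top y}s\Big)+\omega^\top(X-h)+\omega'^\top v+q(z)-q\big(z+U^\top(h-X-v)\big). \tag{12}
$$
Write $k=k(\mathcal L)$. At a model point, (12) reduces to $F$, and (6) holds with equality. Lemma 4.1(a) gives $\Phi_l-\Phi_k\le\Gamma\lambda|k-l|/s$ and $\Phi^0-B\lambda\le\Phi_k$. Hence $F=\Phi_k$ there.

For a general lift, the deficits $\sigma_j:=\sum_{i\le j}(X_i-h_i)$ are nonnegative. Since $\|h\|_1\le\|X\|_1$, the mass of $h$ outside $H$ is at most $\sigma_D$. It follows that $\|X-h\|_1\le2\sum_{j\le D}\sigma_j$. Also $\varsigma^\top(X-h)\ge0$, so
$$\omega^\top(X-h)\ge\omega'^\top(X-h)=\gamma\sum_{j\le D}\sigma_j\ge\frac\gamma2\zeta.$$
Furthermore $\omega'^\top v\ge\gamma\|v\|$, and $q$ is $(\gamma/4)$-Lipschitz for large $A_0$. The last four terms of (12) therefore sum to at least $\gamma\zeta/4$.

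Because $y\in S_{\mathcal L}$, we have $Q_k(y)\ge\varsigma^\top y/s$ and $s\lambda-\varsigma^\top y=\|y-\lambda\varsigma_{\mathcal L}\|_1$. Keeping the term $l=k$ in (7) now proves (10).

The bound on $\zeta$ follows from (8) and $\|h\|^2\le\|h\|_\infty\|h\|_1\le DX_1^2$.

Finally, $\Psi$ has Lipschitz constants $O(\sqrt T)$ in $z$, $O(\Gamma)$ in $\lambda$, and $2\Gamma/\sqrt s$ in $y$. Dividing by $\|\omega_H\|\ge\Gamma/\eta$ and using $a\sqrt D\le\eta$ shows that $X$ changes by $O(d^*)$ between the two lifts. This gives (11). $\square$

In particular, $w^0=x(0,0,\mathcal L)$ is feasible, $f(w^0)=0$, and $f\ge-V_J$ on $\Omega$.

### 4.3 Location of the stationary points

Fix
$$K':=K(1+1/\kappa),\qquad\epsilon_0:=\frac1{16c_1},\qquad\eta:=\frac1{64K'c_1^2}.$$
Take $A_0$ large enough that $4V_J/\gamma<\sqrt T$ and that $\epsilon_0+2K'\zeta\le\gamma/8$ for every $\zeta$ in Lemma 4.4. We read the targets with $L=2K$ and $\epsilon=\epsilon_0$.

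**Lemma 4.5 (Stationary points reveal the last secret).** *Suppose that $p$ satisfies (P), or that $\Gamma\ge Bs$ and $p$ satisfies (B). Then every conformal lift of $p$ has $\rho_{T-1}(z)>0$.*

*Proof.* Suppose that some conformal lift has $\rho_{T-1}(z)\le0$, and apply Lemma 4.2. Let $\mathcal L$ be a super-support of $p$, and put $k:=k(\mathcal L)$.

Consider a model point $x^*$ with $\|z^*-z\|\le\eta$. Under (B), require also that $\mathcal L^*=\mathcal L$. Both $y$ and $\lambda^*\varsigma_{\mathcal L^*}$ have norm at most $\sqrt s$, so $d^*\le4\eta$. The target inequality, smoothness and (11) give
$$
\begin{aligned}
f(p)-f(x^*)&\le\epsilon_0\|x^*-p\|+K'\|x^*-p\|^2\\
&\le(\epsilon_0+2K'\zeta)\zeta+(c_1\epsilon_0+8K'c_1^2\eta)d^*\le\frac\gamma8\zeta+\frac{d^*}5.
\end{aligned}
$$
Combining this with (10), and writing $k^*:=k(\mathcal L^*)$, we obtain
$$
\Phi_k(z,\lambda)-\Phi_{k^*}(z^*,\lambda^*)+\frac\gamma8\zeta+\frac\Gamma s\|y-\lambda\varsigma_{\mathcal L}\|_1\le\frac{d^*}5. \tag{13}
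$$

*Target (P).* In case (D1), choose $\lambda^*=\lambda$ and $k^*=\max\{k,D\}$. All keys are at least $D$, so $\tau^{k^*}\ge\tau^k$. In case (D2), choose $\lambda^*=1$ and $k^*=k_t$, which minimizes (4).

In both cases $\Phi_{k^*}(z,\lambda^*)\le\Phi_k(z,\lambda)$, and (3) applies. With $z^*=z+\eta e$, the left side of (13) is at least $\eta$, while the right side is at most $4\eta/5$. This is a contradiction.

*Target (B).* Since $f(p)\le0$, (10) gives $\zeta\le4V_J/\gamma<\sqrt T$. By (8), $h$ is positive on $H$, so $H\subseteq\mathcal L$. Taking $(z^*,\lambda^*)=(z,\lambda)$ in (13), and using $\Gamma/s\ge B>a$, forces $\zeta=0$ and $y=\lambda\varsigma_{\mathcal L}$.

If $\lambda=0$, the support of $p$ is exactly $H$. In case (D2) we then choose the super-support $\mathcal L$ so that $k=k_t$. Inequality (13) now implies
$$\Phi_k(z,\lambda)-\Phi_k(z^*,\lambda^*)\le\tfrac15\|z^*-z\|+\tfrac25|\lambda^*-\lambda|. \tag{14}$$
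Case (D1) contradicts (14). In case (D2) we have $m\le1$, so $\tau_t^k$ equals $1$ for $k=k_t$ and $0$ otherwise. There are three possibilities.

- If $k\ne k_t$, then $\lambda>0$, and $\lambda^*=0$ lowers (4) by at least $\lambda$.
- If $k=k_t$ and $\lambda<1$, then $\lambda^*=1$ lowers (4) by at least $1-\lambda$.
- If $k=k_t$ and $\lambda=1$, then (3) applies.

Each contradicts (14). $\square$

### 4.4 What a slice solve reveals

The *count* of a query $(\mathcal L,v)$ is $k:=|\{i\in\mathcal L:v_i>0\}|$. Its *orthant* is
$$\mathcal O:=\{x\in S_{\mathcal L}:x_i\ge0\text{ if }v_i>0,\ \ x_i\le0\text{ if }v_i\le0\}.$$
Zeroing a coordinate of the wrong sign preserves feasibility, by Lemma 4.3, and reduces the distance to $v$. The answer to the query therefore lies in $\mathcal O$, and it has a conformal lift. It thus equals $h+ay$ for any minimizer of the convex program
$$\min\{\|h+ay-v\|:\ (h,z,\lambda,y)\text{ is a lift},\ h,y\in\mathcal O\}. \tag{15}$$
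Every feasible lift in (15) is conformal.

The *$i$-truncation* of (15) replaces $\theta_{j(t)}(\rho_t)$, $\chi_{j(t)}(\rho_t)$ and the gate weight of node $t$ by zero for all $t>i$. It depends only on the secrets of nodes $1,\dots,i$. Its feasible set is compact and contains the zero tuple, so it has a minimizer.

**Lemma 4.6 (Locality).** *Let a query have count $k$, and suppose that $i=T-1$ or $|k_{i+1}-k|\ge2m$. If a minimizer of the $i$-truncation satisfies $\rho_t(z)\le0$ for all $t>i$, then it is a minimizer of (15).*

*Proof.* Assume $i<T-1$. Near the given $z$, we have $\rho_t<1$ for all $t>i$, so the deleted $\theta$ and $\chi$ terms vanish. Leaf $t$ lies in the right subtree of node $t$. Hence every leaf $t>i$ has weight zero, and the only deleted gate weight that can matter is that of node $i+1$.

Let $y\in\mathcal O$. By (6) and $\Phi_l\le\Phi^0$, the terms of (7) with $|l-k|\ge m$ are at most $\Phi^0-B\lambda$, with or without truncation. The remaining terms have $|l-k_{i+1}|>m$, so $\tau^l_{i+1}=0$.

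The two programs thus coincide near the given minimizer. It is a local, and hence global, minimizer of the convex program (15). $\square$

**Proposition 4.7 (Cost of passing the gates).** *Draw all $\xi_t$ and $k_t$ independently and uniformly. Put $n_0:=\lfloor s/(16(4m+1))\rfloor$, and suppose*
$$N+1\le n_0(T-1)/2,\qquad(N+1)Te^{-b/8}\le1/8.$$
*Then a deterministic method with $N$ slice solves returns a point satisfying the hypothesis of Lemma 4.5 with probability at most $3/8$.*

*Proof.* If the output $p$ is $s$-sparse, append the query $(\mathcal L,p)$ for one of its super-supports.

We simulate the oracle with a counter $i$, initially zero. Given a query with count $k$, *test* whether $|k_{i+1}-k|<2m$. If so, increase $i$ and test again, stopping when a test fails or $i=T-1$. Then answer using a minimizer of the $i$-truncation, selected by a fixed rule. Call the query *bad* if this minimizer has $\rho_t(z)>0$ for some $t>i$.

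Fix a query number and a node $t$. The event $\{i<t\}$, and the point $z$ on that event, do not depend on $\xi_t$. For fixed $u$, Hoeffding's inequality gives $\Pr(2\xi_t^\top u>\|u\|)\le e^{-b/8}$. By a union bound, some query is bad with probability at most $1/8$.

If no query is bad, Lemma 4.6 shows by induction that the simulation is the true run. If the output is also successful, the appended query produces a conformal lift of $p$. Lemma 4.5 gives $\rho_{T-1}(z)>0$, so the final counter equals $T-1$.

It remains to bound the probability of that event in the simulation. Call node $t$ *quick* if one of the first $n_0$ tests of $k_t$ succeeds. Fix all secrets other than $k_t$. Until such a test succeeds, the simulation does not depend on $k_t$. Each test accepts at most $4m+1$ of the more than $s/2$ possible keys, so $t$ is quick with probability at most $1/8$.

A passed node that is not quick accounts for at least $n_0$ failed tests, and each query fails at most one test. Reaching $i=T-1$ therefore requires at least $(T-1)/2$ quick nodes. By Markov's inequality, this has probability at most $1/4$. $\square$

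### 4.5 The complexity bounds

**Theorem 4.8 (Lower bounds).** *For every $\kappa\in(0,1/2]$ there are constants $A,c>0$ with the following property. Suppose that*
$$\Lambda\ge A,\qquad s\ge A\log^2\Lambda,\qquad\mu\ge A\sqrt\Lambda\,\log^6\Lambda. \tag{16}$$
*Then the budget $N$ of any randomized method on $\mathcal F(s,L,\Delta,M)$ satisfies*

*(i) $N\ge c\Lambda\min\{s,\mu\}$ for target (P);*

*(ii) $N\ge c\Lambda s$ for target (B), if also $\mu\ge As$;*

*(iii) $N\ge c\,(s+\Lambda\min\{s,\mu\})$ for target (R).*

*The instances in (i) and (ii) have $n=2s$ and a compact set $C$ with $0\in\operatorname{int}C$. They share one starting point and one concave objective, with $\|g\|\le M$ everywhere.*

*Proof.* Choose $\Gamma:=\eta\epsilon_0\mu/5$. Let $J$ be largest with $2KV_J/\epsilon_0^2\le\Lambda$, so that $T=\Theta(\Lambda)$, and put
$$b:=\lceil8\ln(8T^2\min\{s,\Gamma\})\rceil.$$
Then $D=O\big(\log\Lambda\cdot\log(\Lambda\min\{s,\mu\})\big)$.

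We check (5). The second condition in (16), together with $\log s\le\sqrt s$, gives $D=O(s/\sqrt A)$. Writing $\mu=\nu\sqrt\Lambda\log^6\Lambda$ with $\nu\ge A$, we also have $D^3\sqrt T=O(\mu\,\nu^{-1}\log^3\nu)$. Thus (5) holds for large $A$.

Rescale the variables and the objective so that $(2K,\epsilon_0)$ becomes $(L,\epsilon)$. This preserves the targets and the ratios $L\Delta/\epsilon^2$ and $M/\epsilon$. By the choice of $\Gamma$ and $J$, the rescaled instances belong to the class.

Since $m=Bs/\Gamma$, we have $n_0=\Theta(\min\{s,\Gamma\})$ and $n_0\le\min\{s,\Gamma\}$. By the choice of $b$, the first hypothesis of Proposition 4.7 implies the second. Apply that proposition for each value of the method's random seed and average. A budget must then satisfy $N+1>n_0(T-1)/2$, which proves (i). It also proves (ii), because $\mu\ge As$ implies $\Gamma\ge Bs$ for large $A$.

Since (R) implies (P), only the term $s$ in (iii) remains. Take $n=2s$, $w^0=0$ and $f(x)=-M\varsigma^\top x/\sqrt{2s}$. For $k^*$ uniform in $\{0,\dots,s\}$ and a small $a>0$, let
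$$C:=\{ay:\|y\|_\infty\le1,\ Q_l(y)\le1-1/s\text{ for all }l\ne k^*\}.$$
This instance belongs to the class when $a$ is small.

The set is closed under shrinking coordinates, so each answer is the projection onto $C\cap\mathcal O$. For a query with count $k\ne k^*$, (6) gives
$$C\cap\mathcal O=\{ay:y\in\mathcal O,\ \|y\|_\infty\le1,\ \|y\|_1\le s-1\},$$
which does not depend on $k^*$.

The point $x^*=a\varsigma_{\mathcal L}$ with $k(\mathcal L)=k^*$ is feasible, and $\varsigma^\top x^*=as$. An output of type (R) satisfies
$$\frac M{\sqrt{2s}}(as-\varsigma^\top p)\le\frac{\|x^*-w\|^2}{2\alpha}\le\frac{2sa^2L}{\kappa}.$$
For small $a$, this gives $\|p\|_1>a(s-1)$. If $p$ has $l$ positive entries, then $Q_l(p/a)=\|p\|_1/(as)>1-1/s$, so $l=k^*$. The output thus identifies $k^*$, which $N$ queries achieve with probability at most $(N+1)/(s+1)$. Hence $N\ge(s-1)/2$, and (iii) follows. $\square$

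**Corollary 4.9 (Optimal slice counts).** *Fix $\kappa$, and let $\Lambda\ge A$ and $s\ge A\log^2\Lambda$.*

*(a) If $\mu\ge A\sqrt\Lambda\log^6\Lambda$, the least budget for (R) is $\Theta(s+\Lambda\min\{s,\mu\})$.*

*(b) If no gradient bound is imposed, the least budget is $\Theta(s\Lambda)$ for each of (R), (P) and (B).*

*(c) For fixed $L,\Delta,M$ and small $\epsilon$, the least budget for (R) lies between constant multiples of*
$$s+\frac{\min\{s\epsilon^{-2},\epsilon^{-3}\}}{\log^{12}(1/\epsilon)}\qquad\text{and}\qquad s+\min\{s\epsilon^{-2},\epsilon^{-3}\}.$$

*Proof.* Theorem 3.3 gives all the upper bounds, since Algorithm 1 does not use $M$. Theorem 4.8 gives (a), and also (b) on taking $M$ large. For (c), apply it to the subclass with a smaller gap, in which $\Lambda$ is replaced by $\min\{\Lambda,\mu^2/(A^2\log^{12}(\mu^2))\}$. Condition (16) then holds for small $\epsilon$. $\square$

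**Remark 4.10 (Basic feasibility costs more than M-stationarity).** Run projected gradient on one fixed slice that contains $w^0$. After $O(1+\Lambda)$ solves, it finds $p\in\mathcal K$ with $\operatorname{dist}(-g(p),N_{C\cap S_{\mathcal L}}(p))\le\epsilon$, where $N$ denotes the convex normal cone. If $0\in\operatorname{int}C$, the convex sum rule gives $N_{C\cap S_{\mathcal L}}(p)=N_C(p)+S_{\mathcal L}^\perp$. The geometric Mordukhovich residual of [1, Section 2.3] is then at most $\epsilon$.

On the instances of Theorem 4.8(ii), stationarity on one super-support therefore costs $O(\Lambda)$ solves, whereas target (B) costs $\Omega(s\Lambda)$.

## 5 Conclusion

In the range (16), the reference certificate of [1] costs $\Theta(s+\Lambda\min\{s,\mu\})$ slice solves. The factor $s$ in [1] is necessary while $s\lesssim M/\epsilon$. Beyond that threshold, a grid of supports replaces it by $M/\epsilon$, and only one exact sparse projection is needed.

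The lower bounds concern slice access to $C$. They do not cover methods that are given a formula for $C$ or can project onto all of $C$. The bound for basic feasibility uses the requirement $f(p)\le f(w^0)$, and the additive term $s$ is proved necessary only for target (R). We leave open the optimal count for bounded $s$, and whether the logarithmic gap in Corollary 4.9(c) can be removed.
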